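# Riemannian Tilt Stability on Submanifolds of Finite Smoothness: A Sharp Threshold and Generic Failure Below It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi and Chao defined tilt stability on Riemannian manifolds through the exponential map. They showed that, for $C^2$ objectives on smooth submanifolds of Euclidean space, it agrees with tilt stability in the ambient space. We determine how much smoothness of the submanifold this requires. On $C^{2,1}$ submanifolds the two notions agree for all lower semicontinuous objectives. Below this threshold they separate at every point of a generic compact submanifold of dimension at least two, where genericity refers to Baire category in $C^2$ or in the little Hölder class $C^{2,\alpha}$, $0<\alpha<1$. On such a submanifold, a $C^{1,1}$ objective with a Riemannian tilt stable minimizer must locally be a function of the distance to that minimizer, and no $C^{2,1}$ function on the ambient space has such a minimizer. We also show that, at an ambient tilt stable minimizer on a $C^{2,\alpha}$ submanifold, the solution set for a Riemannian tilt $v$ has diameter $O(|v|^{3/(1-\alpha)})$, and that this exponent is optimal. Finally, we give an intrinsic tilt that recovers ambient tilt stability on every $C^2$ submanifold.

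**Keywords:** Riemannian tilt stability, exponential map, submanifolds of finite smoothness, Baire category

**MSC Classification:** 49J53, 90C31, 53C22, 54E52

## 1 Introduction

Consider the problem

$$\min_{x\in M} f(x), \tag{1.1}$$

where $M\subset\mathbb R^N$ is an embedded submanifold with the induced metric. A local minimizer $p$ can be tested with the linear perturbations of Poliquin and Rockafellar [1],

$$\min_{x\in M}\ f(x)-\langle v,x-p\rangle,\qquad v\in\mathbb R^N, \tag{1.2}$$

or with the intrinsic perturbations of Shi and Chao [2],

$$\min_{x\in M}\ f(x)-\langle v,\exp_p^{-1}(x)\rangle,\qquad v\in T_pM. \tag{1.3}$$

In each case, tilt stability means that the solution near $p$ is unique and Lipschitz in $v$. By [2, Proposition A.1], the two tests agree when $M$ is $C^\infty$ and $f$ is $C^2$.

Both tests make sense when $M$ is only $C^2$, which is the regularity provided by nondegenerate $C^2$ equality constraints. It is therefore natural to ask whether they still agree, and if not, which objectives pass the second test. The difficulty is that $\exp_p$ has one derivative fewer than $M$, while tilt stability is a second-order property.

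We show that the threshold is $C^{2,1}$. On $C^{2,1}$ submanifolds, the tests agree for every lower semicontinuous $f$, with the same modulus (Theorem 3.2). Our main result, Theorem 4.3, concerns second derivatives with any modulus of continuity $\omega$ satisfying $\omega(t)/t\to\infty$ as $t\downarrow0$. Take a generic embedding of a compact manifold of dimension at least two, in the $C^{2,\omega}$ closure of the smooth maps. Then the following statements hold simultaneously at all points $p$.

- A $C^{1,1}$ objective passes the test (1.3) if and only if it equals $\varphi(d(p,\cdot))$ near $p$, with $\varphi$ even and strongly convex.
- No $C^{2,1}$ function on $\mathbb R^N$ passes the test (1.3).

For example, there are convex hypersurfaces close to the sphere, of class $C^{2,\alpha}$ for all $\alpha<1$, on which the minimizer of every nonzero linear function is stable for (1.2) and unstable for (1.3).

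We also measure the failure. If $M$ is $C^{2,\alpha}$ with $0<\alpha<1$ and $p$ is stable for (1.2), the solution map of (1.3) is Lipschitz up to jumps of order $|v|^{3/(1-\alpha)}$ (Theorem 3.3). On a generic such manifold of dimension at least two, the exponent is optimal at every nondegenerate minimizer of a $C^2$ objective whose Hessian is not a multiple of the identity (Theorem 4.4). The failure disappears on all $C^2$ submanifolds if the tilt in (1.3), which is a derivative of squared distances, is replaced by the corresponding finite difference (Theorem 3.2).

We next describe the closest earlier work.

*Tilt stability in Euclidean spaces.* Drusvyatskiy and Lewis [3] proved that tilt stability is equivalent to uniform quadratic growth for all lower semicontinuous functions. Its relation to growth under general smooth parametrizations goes back to Bonnans and Shapiro [4]. Lemma 3.1 below adapts these ideas. Lewis and Zhang [5] characterized ambient tilt stability on $C^2$ manifolds, so the test (1.2) has no threshold above $C^2$.

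*Stability on Riemannian manifolds.* The characterizations in [2] are obtained by pulling the objective back through $\exp_p$. Zhou, Ding and Zhang [6] study strong variational sufficiency by pullback through retractions, including its independence of the retraction. Both papers work on smooth manifolds, and our negative results do not contradict them.

*Geodesics in low regularity.* Lange [7] proved that the geodesic flow and the exponential map of a $C^k$ submanifold, $k\ge2$, are $C^{k-1}$. He notes that examples of Hartman [8] and DeTurck and Kazdan [9], combined with isometric embedding, show that his regularity theorem is optimal. Those examples concern particular metrics. Our results require the loss of regularity to occur at every base point, in every codimension, and in a way that every nonradial $C^{1,1}$ objective detects. The proof draws on three known ideas: Baire category for geodesics on typical surfaces [10], normal corrugations of an embedding [11], and the principle that integration along a geodesic detects oscillations conormal to it [12].

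Section 2 collects preliminaries. Section 3 contains the positive results, and Section 4 contains the generic ones. Section 5 concludes, and the appendix proves a geometric lemma.

## 2 Preliminaries

### 2.1 Riemannian geometry

Let $M\subset\mathbb R^N$ be an $n$-dimensional $C^2$ submanifold without boundary. We write $d$ for its Riemannian distance and $\mathrm{II}$ for its second fundamental form. Tangent vectors are regarded as vectors of $\mathbb R^N$, and a prime on a vector field along a curve denotes the covariant derivative. For a function $f$ on $\mathbb R^N$, $\operatorname{grad}f$ is the tangential part of $\nabla f$. If $f$ is $C^2$, then

$$\operatorname{Hess}f(a,b)=D^2f[a,b]+\langle \mathrm{II}(a,b),\nabla f\rangle. \tag{2.1}$$

The curvature tensor is continuous and is given by the Gauss equation

$$\langle R(a,b)c,e\rangle=\langle \mathrm{II}(b,c),\mathrm{II}(a,e)\rangle-\langle \mathrm{II}(a,c),\mathrm{II}(b,e)\rangle. \tag{2.2}$$

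By [7], geodesics of $M$ are determined by their initial velocities, and the geodesic flow and the exponential map are $C^1$. We need the following complements, proved in the appendix. They also apply locally to noncompact $M$, since a small piece of $M$ lies in a compact submanifold of the same class.

**Lemma 2.1** *There are absolute constants $c_0,C_0>0$ such that the following hold for every compact $C^2$ submanifold with $\|\mathrm{II}\|\le K$.*

(i) *On bounded time intervals, geodesics and their velocities depend continuously on the initial data and on the embedding in the $C^2$ topology.*

(ii) *If $J$ is a Jacobi field along a geodesic $c:[0,1]\to M$ of length $\ell\le c_0/K$, and $J(t_0)=0$, then*

$$|J(t)-(t-t_0)J'(t_0)|\le C_0K\ell\,|t-t_0|\,|J'(t_0)|. \tag{2.3}$$

*On the ball of radius $c_0/K$, the map $\exp_p$ is a $C^1$ diffeomorphism onto its image and satisfies the Gauss lemma. There the final velocity of a geodesic is Lipschitz in its initial velocity, with a constant depending only on $K$.*

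(iii) *Near the diagonal, $\operatorname{grad}_x\frac12d(x,y)^2=-\exp_x^{-1}(y)$, and this vector is $C^1$ in $(x,y)$.*

(iv) *If $M$ is $C^{2,\alpha}$ with $0<\alpha\le1$, there is $C$ such that, for $|v|,|v'|\le r\le c_0/K$,*

$$\|D\exp_p(v)-D\exp_p(v')\|\le C|v-v'|+Cr^2|v-v'|^\alpha. \tag{2.4}$$

### 2.2 Variational analysis

Let $f:M\to\mathbb R\cup\{\infty\}$ be lower semicontinuous (lsc) and finite at $p$.

**Definition 1** (stability under a family of perturbations) Let $\tau(v,x)$ be defined for $v$ near the origin of a Euclidean space and $x$ near $p$, with $\tau(0,\cdot)=0$. We call $p$ a *$\tau$-stable minimizer* of $f$ if, for some neighborhood $U$ of $p$, the map

$$S_U(v):=\operatorname*{argmin}_{x\in U}\{f(x)-\tau(v,x)\}$$

is single-valued and Lipschitz near $0$, with $S_U(0)=p$. The *modulus* is the infimum of its Lipschitz constants over neighborhoods of $0$.

Shrinking $U$ preserves stability and the modulus.

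**Definition 2** (three kinds of tilt) *Ambient*, *Riemannian* and *secant* tilt stability are $\tau$-stability for the respective families

$$\begin{aligned}
\tau_{\rm a}(v,x)&=\langle v,x-p\rangle, && v\in\mathbb R^N,\\
\tau_{\rm R}(v,x)&=\langle v,\exp_p^{-1}(x)\rangle, && v\in T_pM,\\
\tau_{\rm s}(v,x)&=\tfrac12\big(|v|^2+d(p,x)^2-d(\exp_pv,x)^2\big), && v\in T_pM.
\end{aligned}$$

The second notion is [2, Definition 4], with the customary requirement $S_U(0)=p$ made explicit. The third family is modelled on the supporting functions used in optimal transport [13]. When $M=\mathbb R^N$, the three families coincide.

Following [2, Definition 15], $f$ is *Riemannian prox-regular* at $p$ if $h=f\circ\exp_p$ is prox-regular at $0$. We use this only for $C^1$ functions. It then means that, for some $\Lambda\ge0$ and all small $y,y'$,

$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle-\tfrac\Lambda2|y'-y|^2. \tag{2.5}$$

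## 3 Comparison of Tilt Perturbations

In this section we use the chart $y=\Pi_p(x-p)$, where $\Pi_p$ is the orthogonal projection onto $T_pM\cong\mathbb R^n$. The ratios between chart distance, ambient distance and $d$ tend to $1$ near $p$, so all three give the same moduli.

**Definition 3** (regular family) A $C^1$ family $\tau$ with parameter $v\in\mathbb R^q$ is *regular* if

$$\tau(v,y)=\langle\Pi v,y\rangle+\varrho(v,y),$$

where $\Pi:\mathbb R^q\to\mathbb R^n$ is linear, $\Pi\Pi^*=I$, $\varrho(0,\cdot)=0$, and for every $\epsilon>0$ the map $\nabla_y\varrho$ is $\epsilon$-Lipschitz on some neighborhood of $(0,0)$.

**Lemma 3.1** *Let $\tau$ be regular. Then $0$ is a $\tau$-stable minimizer of $f$ if and only if there are $\kappa>0$ and a continuous map $Y$, with $Y(0)=0$, such that*

$$f(y)\ge f(Y(u))+\langle u,y-Y(u)\rangle+\frac1{2\kappa}|y-Y(u)|^2 \tag{3.1}$$

*for all small $u,y\in\mathbb R^n$. The modulus is the infimum of such $\kappa$.*

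*Proof* Suppose that $S=S_U$ is $\kappa$-Lipschitz near $0$, and let $V(v)$ be the optimal value. Comparing the problems for $v$ and $v'$ at their two solutions shows that $V$ is differentiable, with $\nabla V(v)=-\nabla_v\tau(v,S(v))$.

Fix a small $\epsilon>0$. Near the origin, the mixed differences of $\varrho$ are bounded by $\epsilon|v-v'||y-y'|$, so $\nabla_v\varrho$ is $\epsilon$-Lipschitz in $y$. For small $v,y$, put $z=y-S(v)$ and $v_t=v+t\Pi^*z/\kappa$. Then $|S(v_t)-S(v)|\le t|z|$. Since $f(y)\ge V(v_1)+\tau(v_1,y)$,

$$\begin{aligned}
f(y)-\tau(v,y)-V(v)&\ge\frac1\kappa\int_0^1\big\langle\nabla_v\tau(v_t,y)-\nabla_v\tau(v_t,S(v_t)),\Pi^*z\big\rangle\,dt\\
&\ge\frac{1-4\epsilon}{2\kappa}|z|^2 .
\end{aligned}$$

Replacing $\tau(v,\cdot)$ by its linearization at $S(v)$ costs at most $\epsilon|z|^2/2$. The map $\xi\mapsto\nabla_y\tau(\Pi^*\xi,S(\Pi^*\xi))$ fixes $0$ and differs from the identity by a contraction. It therefore has a continuous local inverse $\xi(u)$. With $Y(u)=S(\Pi^*\xi(u))$, we obtain (3.1) with a constant that tends to $\kappa$ as $\epsilon\to0$.

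Conversely, assume (3.1). Adding two instances of it shows that $Y$ is $\kappa$-Lipschitz. By the contraction principle, the equation $u=\Pi v+\nabla_y\varrho(v,Y(u))$ has a small solution $u(v)$. This solution is $(1+O(\epsilon))$-Lipschitz, and $u(0)=0$. The function $\tau(v,\cdot)$ has gradient $u(v)$ at $Y(u(v))$, and its gradient is $\epsilon$-Lipschitz. For $\epsilon<1/\kappa$, (3.1) shows that $Y(u(v))$ is the unique minimizer of $f-\tau(v,\cdot)$ on a fixed small neighborhood. This gives $\tau$-stability with modulus at most $\kappa$. □

**Theorem 3.2** (equivalence of tilts) *Let $M$ be a $C^2$ submanifold, and let $f$ be lsc and finite at $p$.*

(i) *Ambient and secant tilt stability at $p$ are equivalent, with equal moduli.*

(ii) *If $M$ is $C^{2,1}$, both are equivalent to Riemannian tilt stability, with equal moduli.*

*Proof* By Lemma 3.1, it suffices to show that the families are regular.

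Write $M$ near $p$ as the graph of a $C^2$ map $\psi:T_pM\to(T_pM)^\perp$ with $D\psi(0)=0$. For $\tau_{\rm a}$ we have $\varrho(v,y)=\langle v,\psi(y)\rangle$, and $\nabla_y\varrho$ is $C^1$ with zero derivative at the origin.

For $\tau_{\rm s}$, Lemma 2.1(iii) gives

$$\operatorname{grad}_x\tau_{\rm s}(v,x)=\exp_x^{-1}(\exp_pv)-\exp_x^{-1}(p).$$

This map is $C^1$. At $(0,p)$, its derivative in $v$ is the identity and its derivative in $x$ is zero. The metric is $C^1$ in the chart and equals $I$ at the origin, so $\tau_{\rm s}$ is regular.

Finally, let $L$ be $\exp_p^{-1}$ written in the chart. If $M$ is $C^{2,1}$, then $L$ is $C^{1,1}$ by (2.4), and $DL(0)=I$. Thus $\varrho(v,y)=\langle v,L(y)-y\rangle$ has the required property. □

Below $C^{2,1}$, the following estimate survives.

**Theorem 3.3** (size of the jumps) *Let $M$ be $C^{2,\alpha}$ with $0<\alpha<1$, and let $p$ be an ambient tilt stable minimizer of an lsc function $f$. Let $U$ be a sufficiently small closed geodesic ball about $p$, and let $S_U$ be the solution map for $\tau_{\rm R}$. Then $S_U(v)\ne\emptyset$, and there is $C$ such that*

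$$d(x,x')\le C|v-v'|+C\max\{|v|,|v'|\}^{3/(1-\alpha)} \tag{3.2}$$

*for all small $v,v'$ and all $x\in S_U(v)$, $x'\in S_U(v')$.*

*Proof* Choose $U$ so that (3.1) holds on it and $\|DL\|\le2$. By inversion, $DL$ satisfies an estimate of the form (2.4). Put $r=\max\{|v|,|v'|\}$.

The continuous map $u\mapsto DL(Y(u))^*v$ sends the ball $|u|\le2|v|$ into itself. Let $u$ be a fixed point, given by Brouwer's theorem, and put $y=Y(u)$. Then $|y|\le Cr$.

Let $y'$ be the coordinate of a point of $S_U(v')$. By (3.1) at $u=0$,

$$|y'|^2/(2\kappa)\le f(y')-f(0)\le\langle v',L(y')\rangle,$$

so $|y'|\le Cr$. Put $\delta=|y'-y|$. Minimality of $y'$ and (3.1) give

$$\begin{aligned}
\frac{\delta^2}{2\kappa}&\le\langle v',L(y')-L(y)\rangle-\langle v,DL(y)(y'-y)\rangle\\
&\le2|v-v'|\delta+Cr\big(\delta^2+r^2\delta^{1+\alpha}\big).
\end{aligned}$$

For small $r$, it follows that $\delta\le C|v-v'|+Cr^{3/(1-\alpha)}$. The same argument with $v'=v$ bounds the distance from $y$ to every point of $S_U(v)$. The triangle inequality gives (3.2). □

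## 4 Generic Failure of Riemannian Tilt Stability

Let $M_0$ be a compact connected smooth manifold without boundary, of dimension $n\ge2$, that embeds in $\mathbb R^N$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing and concave, with

$$\omega(t)/t\to\infty\quad\text{as }t\downarrow0. \tag{4.1}$$

Using a fixed finite atlas, define

$$\|\iota\|_{2,\omega}=\|\iota\|_{C^2}+\sup_{x\ne y}\frac{|D^2\iota(x)-D^2\iota(y)|}{\omega(|x-y|)}.$$

The closure of $C^\infty(M_0,\mathbb R^N)$ in this norm is a separable Banach space. Let $\mathcal E_\omega$ be its open subset of embeddings. A property is *generic* if it holds outside a meagre subset of $\mathcal E_\omega$. The choice $\omega\equiv1$ gives all $C^2$ embeddings, and $\omega(t)=t^\alpha$ gives the little Hölder class. We write $M=\iota(M_0)$.

Since $\omega(t)$ and $t/\omega(t)$ are nondecreasing, a smooth map $\psi$ satisfying $\|\psi\|_{C^2}\le CA/\lambda$ and $\|\psi\|_{C^3}\le CA$, with $\lambda\ge1$, also satisfies

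$$\|\psi\|_{2,\omega}\le \frac{C'A}{\lambda\,\omega(1/\lambda)}. \tag{4.2}$$

Cover $\mathcal E_\omega$ by countably many open sets $\mathcal U$, on each of which there is a constant $K$ with $\|\mathrm{II}\|\le K$ and $d(x,y)\le K|x-y|$ on $M$. It suffices to prove genericity in each $\mathcal U$. Fix one, and put $\ell_0=\eta/K$, where $\eta$ is a sufficiently small absolute constant.

For $0\ne v\in T_pM$, the *angular gradient* $\operatorname{grad}^\circ f(v)$ is the component of $\operatorname{grad}f(\exp_pv)$ orthogonal to the geodesic $t\mapsto\exp_p(tv)$.

**Definition 4** (tame datum) A *scale sequence* consists of numbers $0<\ell_k\le\ell_0$ and $\rho_k>0$ such that

$$\ell_k\to\ell\ge0,\qquad\rho_k\to0,\qquad\Theta_k:=\ell_k^3\,\omega(\rho_k)/\rho_k\to\infty.$$

Fix such a sequence and an integer $j\ge2$. A *$j$-tame datum* for $\iota$ consists of $p\in M$, a unit vector $u\in T_pM$, a vector $e\in\mathbb R^N$ and $f\in C^{1,1}(\mathbb R^N)$ with the following properties.

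(T1) $|\mathrm{II}_p(u,u)|\ge1/j$, $\ 1/j\le|e|\le j$, and $|\operatorname{grad}f(p)|\le j\ell$. Moreover, $\nabla f$ is bounded by $j$ and is $j$-Lipschitz.

For all $k\ge j$ and all $v\in T_pM$ with $|v/\ell_k-u|<1/j$:

(T2) $|\ell_k^{-1}\operatorname{grad}^\circ f(v)-e|\le|e|/100$;

(T3) $h=f\circ\exp_p$ satisfies $h(v+w)+h(v-w)-2h(v)\ge-j\rho_k^2$ whenever $|w|=\rho_k$.

Thus a tame datum combines a nonzero angular gradient with a lower bound on second differences. We show that these two properties are generically incompatible.

**Proposition 4.1** *For every scale sequence and every $j$, the embeddings in $\mathcal U$ that admit a $j$-tame datum form a meagre set.*

*Proof* Cover $\mathbb R^{3N}$ by countably many closed cubes $Q$ of diameter $\delta$, where $\delta$ is small in terms of $j$ and $K$ only. Let $\mathcal B$ be the set of $\iota\in\mathcal U$ that admit a $j$-tame datum with $(p,u,e)\in Q$. We may normalize $f(0)=0$. By the Arzelà–Ascoli theorem and Lemma 2.1(i), $\mathcal B$ is closed in $\mathcal U$.

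Suppose that $\mathcal B$ has nonempty interior. Choose a smooth $\iota$ in that interior, with a datum $(p_0,u_0,e_0,f_0)$, and put $\hat e=e_0/|e_0|$. We will perturb $\iota$ by a wave whose phase is constant along a family of geodesics. Every point near $p_0$ lies on one of these geodesics, which lets us treat all such base points at once.

**Step 1: the phase.** Let $o=\exp_{p_0}(-\ell_0u_0)$, $r=d(o,\cdot)$ and $\partial_r=\operatorname{grad}r$. By (T2) at $v=\ell_ju_0$, the vector $\hat e$ is within $1/100$ of a tangent vector orthogonal to the geodesic through $o$ and $p_0$. Parallel transport of that vector to $o$ gives $\zeta\in T_oM$ with

$$\zeta\perp\exp_o^{-1}(p_0),\qquad|\zeta-\hat e|\le1/50.$$

On $\{0<r<4\ell_0\}$, define

$$s(x)=\langle\zeta,\exp_o^{-1}(x)\rangle/r(x).$$

This function is smooth, and $ds(\partial_r)=0$.

Consider any $(p,u,e)\in Q$ such that $p\in M$ and $u\in T_pM$ is a unit vector with $|\mathrm{II}(u,u)|\ge1/j$. By Lemma 2.1(ii), $|\partial_r(p)-u|\le C(K)\delta$. For small $\delta$, therefore,

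$$|\partial_r(p)-u|<1/j,\qquad\mathrm{II}_p(\partial_r,\partial_r)\ne0. \tag{4.3}$$

Let $\gamma(t)=\exp_p(t\ell\partial_r)$ for $0\le t\le1$. This curve is constant if $\ell=0$. In normal coordinates $y$ at $o$, the Euclidean gradient of $s$ is $(\zeta-\langle\zeta,\hat y\rangle\hat y)/r$, where $\hat y=y/|y|$. Along $\gamma$ we have $\langle\zeta,\hat y\rangle=O(\delta/\ell_0)$. Hence (2.3) gives, for small $\eta$ and $\delta$,

$$|r\operatorname{grad}s-\hat e|\le1/20\quad\text{along }\gamma. \tag{4.4}$$

**Step 2: the perturbation.** Choose a smooth cutoff $\chi$ supported in $\{0<r<4\ell_0\}$ and equal to $1$ on $\{\ell_0/2\le r\le3\ell_0\}$. Define the normal field $\nu=\chi\,\mathrm{II}(\partial_r,\partial_r)$, and put

$$\lambda_k=\frac{\Theta_k^{-1/3}}{\rho_k},\qquad A_k=\frac{\Theta_k^{1/3}}{\ell_k^3},\qquad a_k=\frac{A_k}{\lambda_k}=\Theta_k^{-1/3}\omega(\rho_k).$$

Then

$$a_k\to0,\qquad\lambda_k\rho_k\to0,\qquad A_k\ell_k^3\to\infty,\qquad\lambda_k\ell_k\to\infty. \tag{4.5}$$

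Identify $M_0$ with $M$, and set

$$\iota_k=\iota+A_k\lambda_k^{-3}\cos(\lambda_ks)\,\nu. \tag{4.6}$$

For large $k$ we have $\omega(1/\lambda_k)\ge\omega(\rho_k)$, so (4.2) gives $\|\iota_k-\iota\|_{2,\omega}=O(\Theta_k^{-1/3})$. From here on, constants may depend on $\iota$, $s$ and $\nu$, but not on $k$.

For large $k$, the embedding $\iota_k$ belongs to $\mathcal B$, so it has a datum $(p_k,u_k,e_k,f_k)$. After passing to a subsequence, $(p_k,u_k,e_k)$ converges to a triple $(p,u,e)$ as in Step 1, and $\lambda_ks(p_k)\to\phi$ modulo $2\pi$.

Let $g_k$ and $g$ be the metrics induced on $M_0$ by $\iota_k$ and $\iota$. Because $\nu$ is normal,

$$\|g_k-g\|_{C^1}=O(a_k/\lambda_k),\qquad\|g_k-g\|_{C^2}=O(a_k). \tag{4.7}$$

Choose $g_k$-unit vectors $w_k$ at $p_k$ converging to $w=\operatorname{grad}s(p)/|\operatorname{grad}s(p)|$. For $\theta\in\mathbb R$, put

$$v_k(\theta)=\ell_k\partial_r(p_k)+\theta w_k/\lambda_k.$$

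Let $c_k:[0,1]\to M_0$ be the $g_k$-geodesic with this initial velocity, and let $T$ be its velocity field. All limits below are uniform for $t\in[0,1]$ and bounded $\theta$. By (4.3) and (4.5), conditions (T2) and (T3) apply to $v_k(\theta)$ for large $k$.

By (4.7) and Gronwall's inequality, $c_k$ differs by $O(a_k/\lambda_k)$, in position and velocity, from the $g$-geodesic with the same initial velocity. At $\theta=0$, the function $s$ is constant on the latter geodesic. Taylor expansion in $\theta/\lambda_k$ therefore gives

$$\begin{gathered}
\lambda_ks(c_k(t))\to\phi+\theta m(t)\pmod{2\pi},\\
ds(T)=O(1/\lambda_k),\qquad T/\ell_k\to\partial_r(\gamma(t)).
\end{gathered} \tag{4.8}$$

Here $m(t)=ds(J_\infty(t))$, where $J_\infty$ is the Jacobi field along $\gamma$ with $J_\infty(0)=0$ and $J_\infty'(0)=w$. By (2.3) and (4.4), $m(t)$ lies between two positive multiples of $t$.

**Step 3: the second variation.** Work with the metric $g_k$ and the geodesic variation $\exp_{p_k}(t(v_k(\theta)+\epsilon w_k))$. Let $J$ be its variation field, and let $Z=\nabla_\epsilon J$. Differentiating the Jacobi equation gives $Z(0)=Z'(0)=0$ and

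$$Z''+R(Z,T)T=-(\nabla_JR)(J,T)T-(\nabla_TR)(J,T)J+O(1). \tag{4.9}$$

The $O(1)$ term contains only $R$, $T$, $J$ and $J'$, which are uniformly bounded.

By (2.2), the two derivatives of $R$ are sums of terms of the form $\langle\nabla\mathrm{II}_k,\mathrm{II}_k\rangle$. In coordinates, $\nabla\mathrm{II}_k$ is the normal part of $D^3\iota_k$, up to terms controlled by the first two derivatives of $\iota_k$. By (4.6),

$$D^3\iota_k=A_k\sin(\lambda_ks)\,ds^{\otimes3}\otimes\nu+O(1).$$

Each of the resulting terms contains $T$ twice. If at least one copy is an argument of $\nabla\mathrm{II}_k$, the term is bounded, since $A_k\,ds(T)=O(a_k)$. Exactly one term has both copies in $\mathrm{II}_k$. The right side of (4.9) is consequently

$$-A_k\sin(\lambda_ks)\,ds(J)^2\,\langle\nu,\mathrm{II}_k(T,T)\rangle\operatorname{grad}_{g_k}s+O(1).$$

For $z\in T_{\gamma(t)}M$, let $G(t)z$ be the value at time $1$ of the Jacobi field along $\gamma$ that has value $0$ and derivative $z$ at time $t$. Put $b(t)=|\mathrm{II}_{\gamma(t)}(\partial_r,\partial_r)|^2$. Variation of constants and (4.5)–(4.8) give

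$$\frac{Z(1)}{A_k\ell_k^2}\to-\int_0^1\sin(\phi+\theta m(t))\,m(t)^2b(t)\,G(t)\operatorname{grad}s\;dt. \tag{4.10}$$

Each vector $G(t)\operatorname{grad}s$ is orthogonal to $\partial_r(\gamma(1))$, because $ds(\partial_r)=0$.

By (T1), the vectors $\ell_k^{-1}\operatorname{grad}f_k(c_k(1))$ are bounded. Pass to a subsequence on which they converge to $\xi$ at $\theta=0$. The limit is the same for every $\theta$, since varying $\theta$ moves the endpoint by $O(1/\lambda_k)=o(\ell_k)$. By (T2), the component $\xi^\circ$ of $\xi$ orthogonal to $\partial_r$ satisfies $|\xi^\circ-e|\le|e|/100$. For small $\delta$, it follows that $|\xi^\circ/|e_0|-\hat e|\le1/20$.

Define

$$\mu(t)=m(t)^2b(t)\,\langle G(t)\operatorname{grad}s,\xi^\circ\rangle,\qquad F(\theta)=\int_0^1\sin(\phi+\theta m(t))\,\mu(t)\,dt.$$

By (2.3), (4.3) and (4.4), the continuous function $\mu$ is nonnegative, is positive for small $t>0$, and is $O(t^2)$.

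Let $h_k=f_k\circ\exp_{p_k}$. Along the line $\theta\mapsto v_k(\theta)$ this function is $C^{1,1}$. Its second derivative in the direction $w_k$ equals $\langle\operatorname{grad}f_k,Z(1)\rangle+O(1)$ almost everywhere. By (4.10), this is $-A_k\ell_k^3(F(\theta)+o(1))$. Since $\lambda_k\rho_k\to0$, integration gives, at $v=v_k(\theta)$,

$$\frac{h_k(v+\rho_kw_k)+h_k(v-\rho_kw_k)-2h_k(v)}{A_k\ell_k^3\rho_k^2}\to-F(\theta). \tag{4.11}$$

**Step 4: the contradiction.** By (T3), (4.5) and (4.11), $F\le0$ on $\mathbb R$. On the other hand, as $\epsilon\downarrow0$,

$$\int_{\mathbb R}F(\theta)e^{-\epsilon\theta^2}d\theta=\sqrt{\frac\pi\epsilon}\,\sin\phi\int_0^1e^{-m(t)^2/(4\epsilon)}\mu(t)\,dt=O(\epsilon).$$

By monotone convergence, $F\equiv0$. But

$$F(0)=\sin\phi\int_0^1\mu\,dt,\qquad F'(0)=\cos\phi\int_0^1m\mu\,dt,$$

and both integrals are positive. This contradiction shows that $\mathcal B$ is nowhere dense. □

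We need two further generic properties of the second fundamental form.

**Lemma 4.2** *For generic $\iota\in\mathcal E_\omega$, the following hold.*

(i) *$\mathrm{II}_p\ne0$ for every $p\in M$.*

(ii) *There is no nonempty open subset of $M$ carrying nowhere vanishing Lipschitz tangent fields $a,b$ and a nowhere vanishing Lipschitz normal field $\nu$ for which $\langle\mathrm{II}(a,b),\nu\rangle$ is Lipschitz.*

*Proof* Property (i) is open. The $2$-jets of immersions with $\mathrm{II}=0$ form a submanifold of codimension $(N-n)n(n+1)/2>n$. Hence (i) is dense by the jet transversality theorem [14].

For (ii), fix a coordinate ball $O$ from a countable basis, with center $x_0$. Fix also an integer $j$ and unit vectors $a_0,b_0\in\mathbb R^n$ and $\nu_0\in\mathbb R^N$ from countable dense sets. Consider the embeddings for which $\langle D^2\iota[a,b],\nu\rangle$ is $j$-Lipschitz on $O$ for some $j$-Lipschitz unit fields $a,b,\nu$ whose values at $x_0$ are within $1/10$ of $a_0,b_0,\nu_0$. This set is closed by the Arzelà–Ascoli theorem. Every embedding that violates (ii) belongs to one of these countably many sets.

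Suppose that a smooth $\iota$ is an interior point of such a set. Normalizing the longer of $a_0\pm b_0$ gives a unit vector $\zeta$ with $|\langle\zeta,a_0\rangle|,|\langle\zeta,b_0\rangle|\ge1/\sqrt2$. Add to $\iota$ the map

$$A\lambda^{-3}\chi(x)\sin(\lambda\langle\zeta,x-x_0\rangle)\,\nu_0,\qquad A=(\lambda\omega(1/\lambda))^{1/2},$$

where $\chi$ is a cutoff in $O$ equal to $1$ near $x_0$. As $\lambda\to\infty$, we have $A\to\infty$ by (4.1), while the perturbation tends to zero by (4.2).

For any admissible fields, the perturbation contributes at least $cA$ in absolute value to the difference quotient between $x_0$ and $x_0+\zeta/\lambda$, where $c>0$ is fixed. The contribution of $\iota$ is uniformly bounded. The perturbed embedding is therefore outside the set for large $\lambda$, a contradiction. □

**Theorem 4.3** (generic failure) *Assume $n\ge2$ and (4.1). For generic $\iota\in\mathcal E_\omega$, the following hold for every $p\in M$ and every function $f$ that is $C^{1,1}$ near $p$ in $\mathbb R^N$.*

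(i) *If $f|_M$ is Riemannian prox-regular at $p$, then near $p$ it is a function of $d(p,\cdot)$.*

(ii) *The point $p$ is a Riemannian tilt stable minimizer of $f|_M$ if and only if $f|_M=\varphi(d(p,\cdot))$ near $p$, for an even function $\varphi$ that is strongly convex near $0$.*

(iii) *If $f$ is $C^{2,1}$ near $p$, then $p$ is not a Riemannian tilt stable minimizer. More precisely, if $p$ is the unique minimizer on a small closed geodesic ball $U$, then (1.3) has more than one solution in $U$ for arbitrarily small $v$.*

*Proof* By (4.1), $\ell_k\equiv\ell$ and $\rho_k=1/k$ form a scale sequence for each rational $\ell\in(0,\ell_0]$. Take $\iota$ satisfying Lemma 4.2 and admitting no tame datum for any of these sequences. After multiplication by a cutoff, we may assume that $\nabla f$ is bounded and Lipschitz on $\mathbb R^N$. Put $h=f\circ\exp_p$.

(i) By (2.5), on some open ball $B$ about $0$ of radius at most $\ell_0$, the second differences of $h$ with increment $w$ are at least $-\Lambda|w|^2$. Suppose that $\operatorname{grad}^\circ f$ is nonzero somewhere in $B\setminus\{0\}$. Since $\mathrm{II}_p\ne0$, the unit vectors $u$ with $\mathrm{II}_p(u,u)\ne0$ are dense in the unit sphere. We can therefore choose such a $u$ and a rational $\ell$ with $\ell u\in B$ and

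$$e:=\ell^{-1}\operatorname{grad}^\circ f(\ell u)\ne0.$$

By continuity, $(p,u,e,f)$ is $j$-tame for large $j$, which is impossible. Hence the angular gradient vanishes on $B\setminus\{0\}$. The spheres in $T_pM$ are connected, so the Gauss lemma shows that $h$ is radial on $B$.

(ii) Suppose that $p$ is Riemannian tilt stable. Apply Lemma 3.1 to $h$ and the linear tilts on $T_pM$. Since $h$ is $C^1$, (3.1) gives $\nabla h(Y(u))=u$. Thus $Y$ is continuous and injective, and by invariance of domain its image contains a neighborhood of $0$. Inequality (3.1) then says that $h$ is strongly convex near $0$. By (i), $h$ is radial, and its restriction to a line through $0$ is the required $\varphi$.

Conversely, if $\varphi$ is even and strongly convex, then $\varphi(|\cdot|)$ is strongly convex with minimizer $0$. This minimizer is tilt stable.

(iii) Suppose that $S_U$ is single-valued near $0$, with $S_U(0)=p$. It is continuous by compactness of $U$. The map $Y=\exp_p^{-1}\circ S_U$ satisfies $\nabla h(Y(v))=v$, so its image again contains a neighborhood of $0$. The function $h$ has an affine support at each point of that image, and so it is convex near $0$. By (i), $f|_M$ is radial near $p$.

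Since $p$ is a strict minimizer, this neighborhood contains a small open set on which $a=\operatorname{grad}f$ does not vanish. Choose there a nowhere vanishing $C^1$ tangent field $b\perp a$. The function $|a|^2$ is radial and $b$ is tangent to the geodesic spheres, so $\operatorname{Hess}f(a,b)=0$. Let $\nu$ be the normal part of $\nabla f$, which is a $C^1$ field. By (2.1),

$$\langle\mathrm{II}(a,b),\nu\rangle=-D^2f[a,b].$$

The right side is locally Lipschitz. By Lemma 4.2(ii), $\nu$ vanishes throughout the open set, so $a=\nabla f$ there. Differentiating this identity along $a$ gives

$$\langle\mathrm{II}(a,a),\nu_1\rangle=D^2f[a,\nu_1]$$

for every local $C^1$ unit normal field $\nu_1$. This contradicts Lemma 4.2(ii). □

Letting the radii $\ell_k$ tend to zero shows that Theorem 3.3 is sharp.

**Theorem 4.4** (optimality of the exponent) *Let $n\ge2$ and $\omega(t)=t^\alpha$ with $0<\alpha<1$. For generic $\iota\in\mathcal E_\omega$, the following holds. Let $p\in M$, and let $f$ be $C^2$ near $p$, with $\operatorname{grad}f(p)=0$. Suppose that $H=\operatorname{Hess}f(p)$ is positive definite and is not a multiple of the identity. Then, for every sufficiently small closed geodesic ball $U$ about $p$, the solution map for $\tau_{\rm R}$ satisfies*

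$$\limsup_{v\to0}\frac{\operatorname{diam}S_U(v)}{|v|^\beta}<\infty\quad\Longleftrightarrow\quad\beta\le\beta_0:=\frac3{1-\alpha}.$$

*Proof* In the chart of Section 3, $f$ is strongly convex near $0$. Thus $p$ is ambient tilt stable, and Theorem 3.3 proves finiteness for $\beta\le\beta_0$.

For each rational $\sigma>\beta_0$, the numbers $\ell_k=\ell_0/k$ and $\rho_k=k^{-\sigma}$ form a scale sequence. Take $\iota$ satisfying Lemma 4.2(i) and admitting no tame datum for any of these sequences. Fix such a $\sigma$, cut off $f$ away from $p$, and normalize $f(p)=0$.

Choose a unit vector $u$ that is not an eigenvector of $H$ and satisfies $\mathrm{II}_p(u,u)\ne0$. Put $e=Hu-\langle Hu,u\rangle u\ne0$. Since $\operatorname{grad}f(\exp_py)=Hy+o(|y|)$, conditions (T1) and (T2) hold for all large $j$. Therefore (T3) fails for all large $j$. For infinitely many $k$, we obtain $y_k,w_k\in T_pM$ with $|y_k|$ comparable to $1/k$, $|w_k|=k^{-\sigma}$, and

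$$h(y_k+w_k)+h(y_k-w_k)-2h(y_k)<-2k^{-2\sigma}.$$

Let $\hat h$ be the convex envelope of $h$ on the ball $B=\exp_p^{-1}(U)$. Then

$$h(y_k)-\hat h(y_k)\ge k^{-2\sigma}. \tag{4.12}$$

Choose $v_k\in\partial\hat h(y_k)$. Both $h$ and $\hat h$ lie between two positive multiples of $|y|^2$, so $|v_k|$ is comparable to $1/k$.

The point $y_k$ lies in the convex hull of $\Sigma_k=\operatorname{argmin}_B(h-\langle v_k,\cdot\rangle)$. Let $D_k=\operatorname{diam}\Sigma_k$, and pick $z_k\in\Sigma_k$. Then $|z_k-y_k|\le D_k$, $|z_k|=O(1/k)$, and $\nabla h(z_k)=v_k$.

We have $\nabla h(y)=D\exp_p(y)^*\operatorname{grad}f(\exp_py)$, and the last factor is Lipschitz and $O(|y|)$. Thus (2.4) gives

$$|\nabla h(y)-\nabla h(z)|\le C|y-z|+Cr^3|y-z|^\alpha\qquad\text{for }|y|,|z|\le r.$$

Theorem 3.3 gives $D_k^{1-\alpha}\le Ck^{-3}$. Consequently,

$$\begin{aligned}
h(y_k)-\hat h(y_k)&=h(y_k)-h(z_k)-\langle\nabla h(z_k),y_k-z_k\rangle\\
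&\le CD_k^2+Ck^{-3}D_k^{1+\alpha}\le C'k^{-3}D_k^{1+\alpha}.
\end{aligned}$$

Together with (4.12), this yields $D_k\ge c|v_k|^{(2\sigma-3)/(1+\alpha)}$. The exponent tends to $\beta_0$ as $\sigma\downarrow\beta_0$. Since $\exp_p$ is bi-Lipschitz on $B$, the upper limit is infinite for every $\beta>\beta_0$. □

**Corollary 4.5** *For every $n\ge2$, there are convex hypersurfaces $M\subset\mathbb R^{n+1}$, arbitrarily $C^2$-close to the unit sphere and of class $C^{2,\alpha}$ for all $\alpha<1$, with the following properties. Every nonzero linear function has a unique minimizer on $M$, and this minimizer is ambient tilt stable. No $C^{2,1}$ function on $\mathbb R^{n+1}$ has a Riemannian tilt stable local minimizer on $M$.*

*Proof* Apply Theorem 4.3 to $M_0=S^n$, with $\omega(t)=t(1+\log(1/t))$ for $t\le1$ and $\omega(t)=1$ for $t\ge1$. Generic embeddings are dense by Baire's theorem. Those near the standard embedding have definite second fundamental form and bound strictly convex bodies. By (2.1), a nonzero linear function has positive definite Hessian at its unique minimizer, which is therefore ambient tilt stable. □

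**Remark 1** The hypothesis on $f$ in Theorem 4.3(iii) cannot be lowered to $C^2$. By Lemma 2.1(iii), $d(p,\cdot)^2$ is $C^2$ near $p$, so it has a local $C^2$ extension to $\mathbb R^N$. Its pullback is $|y|^2$, which is tilt stable at $0$.

**Remark 2** The restriction $n\ge2$ is also necessary. On a $C^2$ curve, $\exp_p$ is the arclength parametrization and is $C^2$, so $\tau_{\rm R}$ is a regular family.

## 5 Conclusions

Riemannian and ambient tilt stability agree on $C^{2,1}$ submanifolds. In dimension at least two, no modulus of continuity satisfying (4.1) can replace the Lipschitz condition on the second derivatives. For generic compact submanifolds in these weaker classes, the only $C^{1,1}$ objectives with Riemannian tilt stable minimizers are locally radial. In the Hölder classes, the jumps of the solution map have the optimal exponent $3/(1-\alpha)$. Secant tilts give an intrinsic definition that agrees with the ambient one on all $C^2$ submanifolds. We have not classified the nonsmooth objectives that are stable in both senses on a generic submanifold.

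## Appendix A Proof of Lemma 2.1

Geodesics solve $\ddot c=\mathrm{II}(\dot c,\dot c)$. Suppose that the embeddings converge in $C^2$ and the initial data converge. By the Arzelà–Ascoli theorem, every subsequence of the corresponding geodesics has a further subsequence converging in $C^1$ to a geodesic with the limiting initial data. Uniqueness [7] proves (i).

Assume next that $M$ is smooth. Let $P_v(t):T_pM\to\mathbb R^N$ be parallel transport along $c(t)=\exp_p(tv)$. Parallel fields satisfy $\dot W=\mathrm{II}(\dot c,W)$, so $\|P_v(t)-P_v(t_0)\|\le K|v|$. A Jacobi field has the form $P_v(t)z(t)$, where

$$\ddot z=-\mathcal R_v(t)z,\qquad\langle\mathcal R_vz,\tilde z\rangle=\langle R(P_vz,P_vv)P_vv,P_v\tilde z\rangle. \tag{A1}$$

By (2.2), $\|\mathcal R_v\|\le2K^2|v|^2$, and Gronwall's inequality gives (2.3). Moreover,

$$D\exp_p(v)w=P_v(1)z(1),\qquad z(0)=0,\quad\dot z(0)=w. \tag{A2}$$

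For small $c_0$, this derivative is within $1/2$ of the inclusion $T_pM\subset\mathbb R^N$ on the ball of radius $c_0/K$. Hence $\exp_p$ is a diffeomorphism of that ball onto its image.

Now differentiate $P_v(t)z_0$ with respect to $v$, for fixed $z_0$, and let $J$ be the variation field. The normal part of the derivative is $\mathrm{II}(J,P_vz_0)$. Its tangential part vanishes at $t=0$ and has covariant derivative $R(\dot c,J)P_vz_0$. Thus $P_v(t)$ is Lipschitz in $v$, with a constant depending only on $K$, and so is $\dot c(1)=P_v(1)v$.

Given a bound on the $\alpha$-Hölder seminorm of $\mathrm{II}$, (2.2) and (A1) yield

$$\|\mathcal R_v(t)-\mathcal R_{v'}(t)\|\le Cr|v-v'|+Cr^2|v-v'|^\alpha\qquad\text{for }|v|,|v'|\le r.$$

Gronwall's inequality and (A2) give (2.4). The Gauss lemma and the gradient formula in (iii) are standard for smooth $M$.

For general $M$, mollify the embedding. The approximations converge in $C^2$, and they are bounded in $C^{2,\alpha}$ if $M$ is $C^{2,\alpha}$. By (i), their geodesics converge. The maps $P_v$ and $\mathcal R_v$ then converge uniformly, since they depend only on the geodesics and on $\mathrm{II}$. By (A2), $D\exp_p$ converges uniformly as well. The distance functions converge because the metrics do. All the preceding estimates and identities therefore pass to the limit. Finally, $\exp_x^{-1}(y)$ is $C^1$ in $(x,y)$ by [7] and the inverse function theorem. □

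## References

[1] Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM Journal on Optimization **8**(2), 287–299 (1998)

[2] Shi, Z., Chao, M.: Tilt stability on Riemannian manifolds with application to convergence analysis of generalized Riemannian Newton method. Preprint

[3] Drusvyatskiy, D., Lewis, A.S.: Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. SIAM Journal on Optimization **23**(1), 256–267 (2013)

[4] Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

[5] Lewis, A.S., Zhang, S.: Partial smoothness, tilt stability, and generalized Hessians. SIAM Journal on Optimization **23**(1), 74–94 (2013)

[6] Zhou, Y., Ding, C., Zhang, Y.: Strong variational sufficiency of nonsmooth optimization problems on Riemannian manifolds. arXiv:2308.06793

[7] Lange, C.: Regularity of the geodesic flow on submanifolds. arXiv:2401.03417 (2024)

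[8] Hartman, P.: On geodesic coordinates. American Journal of Mathematics **73**, 949–954 (1951)

[9] DeTurck, D.M., Kazdan, J.L.: Some regularity theorems in Riemannian geometry. Annales Scientifiques de l'École Normale Supérieure **14**(3), 249–260 (1981)

[10] Zamfirescu, T.: Many endpoints and few interior points of geodesics. Inventiones Mathematicae **69**, 253–257 (1982)

[11] Nash, J.: $C^1$ isometric imbeddings. Annals of Mathematics **60**(3), 383–396 (1954)

[12] Stefanov, P., Uhlmann, G.: Integral geometry of tensor fields on a class of non-simple Riemannian manifolds. American Journal of Mathematics **130**(1), 239–268 (2008)

[13] McCann, R.J.: Polar factorization of maps on Riemannian manifolds. Geometric and Functional Analysis **11**(3), 589–608 (2001)

[14] Hirsch, M.W.: Differential Topology. Springer, New York (1976)
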